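\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\p}{\partial}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Ran}{Ran}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[Simultaneous Control by a Telescoping Multiplier]{Simultaneous Control of Wave Systems by a Telescoping Multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Niu on Dirichlet wave equations driven by one interior control. The metrics are smooth and strictly ordered in the control region, and each satisfies the geometric control condition and has no boundary contact of infinite order. The system is then controllable up to a finite dimensional space, and it is exactly controllable if and only if its eigenfunctions have a unique continuation property. We reduce the theorem to the Bardos--Lebeau--Rauch inequality for one equation by a single integration by parts, with a multiplier made of partial sums of the waves. The reduction uses no defect measures, no pseudodifferential operators and no argument by contradiction. Under the same geometric conditions, it also gives the Kalman criterion for constant speeds and several controls.
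\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

Fix a bounded domain $\Omega\subset\R^d$, $d\geq1$, with smooth boundary, and real symmetric positive definite matrices $K_1(x),\dots,K_n(x)$ depending smoothly on $x\in\overline\Omega$. Put
\[
\kappa_j=(\det K_j)^{-1/2},\qquad \Delta_j=\kappa_j^{-1}\dv(\kappa_jK_j\nabla\,\cdot\,).
\]
Let $\omega$ be a nonempty relatively open subset of $\overline\Omega$, for instance an open subset of $\Omega$. For $T>0$ write $M=\,]0,T[\,\times\Omega$ and $Q=\,]0,T[\,\times\omega$. Given nonzero real numbers $b_1,\dots,b_n$, we study the system
\begin{equation}\label{eq:system}
\left\{
\begin{array}{ll}
\p_t^2u_j-\Delta_ju_j=b_jf\mathbf 1_Q&\text{in }M,\\
u_j=0&\text{on }]0,T[\,\times\p\Omega,
\end{array}
\right.
\qquad 1\leq j\leq n,
\end{equation}
in which all the equations share the control $f\in L^2(Q)$. The state $U=(u,\p_tu)$ belongs to $\HH=H^1_0(\Omega)^n\times L^2(\Omega)^n$. With the notation $K[\xi]=K\xi\cdot\bar\xi$, the Hilbert norm of $\HH$ is
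\[
\|(v^0,v^1)\|^2=\sum_{j=1}^n\int_\Omega\bigl(K_j[\nabla v_j^0]+|v_j^1|^2\bigr)\kappa_j\,dx .
\]
Functions are complex valued. For real data, a control can be replaced by its real part.

\begin{defi}
Let $\mathbb P$ be an orthogonal projector of $\HH$. System \eqref{eq:system} is \emph{$\mathbb P$-exactly controllable} when, for all $U^0,U^1\in\HH$, some $f\in L^2(Q)$ makes the solution issued from $U^0$ satisfy $\mathbb PU(T)=\mathbb PU^1$. \emph{Exact controllability} is the case $\mathbb P=\mathrm{Id}$.
\end{defi}

Two conditions govern these properties. The first concerns the \emph{rays} of $K_j$, that is, the projections to $\overline\Omega$ of the generalized bicharacteristics of $\p_t^2-\Delta_j$, parametrized by time.

\begin{defi}
The triple $(\omega,T,K_j)$ satisfies the \emph{geometric control condition} (GCC) when each ray of $K_j$ lies in $\omega$ at some time $t\in\,]0,T[$.
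\end{defi}

The second concerns eigenfunctions. For $\lambda\in\CC$ let
\[
E_\lambda=\Bigl\{\phi\in H^1_0(\Omega)^n:\ -\Delta_j\phi_j=\lambda^2\phi_j\text{ in }\Omega\text{ for all }j,\quad \sum_{j=1}^n b_j\kappa_j\phi_j=0\text{ in }\omega\Bigr\}.
\]
Since the operators $-\Delta_j$ are positive, $E_\lambda=\{0\}$ unless $\lambda\in\R\setminus\{0\}$.

\begin{defi}
\emph{Unique continuation of eigenfunctions} holds for \eqref{eq:system} when $E_\lambda=\{0\}$ for every $\lambda$.
\end{defi}

Niu \cite{Niu} proved that \eqref{eq:system} is controllable up to a finite dimensional space if every metric satisfies GCC, there is no boundary contact of infinite order, and $K_1>\dots>K_n$ in $\omega$. With unique continuation of eigenfunctions in addition, the controllability is exact. Our purpose is to give a simpler proof of these results. The earlier work that bears on it is the following.
\begin{itemize}
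\item For one equation, observability under GCC is the theorem of Bardos, Lebeau and Rauch \cite{BLR}, which followed the work of Rauch and Taylor \cite{RT}. We quote it in the form given in \cite{LLTT}.
\item For several constant speeds, the problem goes back to Haraux \cite{Haraux} and was solved under GCC by Tebou \cite{Tebou}. In method, Tebou's note is the closest to ours. The plan of quoting the scalar inequality and then separating the waves by local multipliers is due to that work. Superpositions of solutions of other equations with constant coefficients are treated by Zuazua \cite{Zuazua}.
\item For variable coefficients, Lazar and Zuazua \cite{LZ}, Lazar \cite{Lazar} and Niu \cite{Niu} separate the waves in phase space. They attach a microlocal defect measure to each component and use the disjointness of the characteristic sets.
\item The passage from an estimate with a compact remainder to a condition on eigenfunctions is the compactness--uniqueness method of \cite{RT,BLR}. Duprez and Olive \cite[Theorem 4.1]{DO} give an abstract version, which includes the description of the reachable states. We prove the simple case that we need, and claim no novelty for it.
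\end{itemize}
Our contribution is the telescoping identity of Lemma~\ref{lem:identity}, which we have not found in the literature, and the proof that results from it.

\subsection{Plan of the paper}
Section~\ref{sec:main} contains the statements. Section~\ref{sec:geom} recalls what we use about a single wave equation. The identity and the two theorems on \eqref{eq:system} are proved in Section~\ref{sec:high}. Section~\ref{sec:constant} treats constant speeds.

\subsection{Ideas of the proof}
By duality, we must recover $n$ free waves $z_1,\dots,z_n$ from their sum on $Q$. The difficulty is that they might cancel there. Let $s_j=z_1+\dots+z_j$ and $s_0=0$. Since $z_j=s_j-s_{j-1}$, multiplying the $j$th equation by $s_j+s_{j-1}$ produces differences of squares. When we add the results, the time derivatives telescope. With a cutoff $\chi$ and with $K_{n+1}=0$, what remains is
\[
\int\chi\,|\p_t(z_1+\dots+z_n)|^2=\sum_{j=1}^n\int\chi\,(K_j-K_{j+1})[\nabla s_j]+\text{lower order terms}.
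\]
For $n=1$ this is the classical equipartition of kinetic and potential energy. In general, the ordering of the metrics says precisely that each quadratic form on the right is positive definite. So the sum controls every partial sum, and hence every wave.

This computation replaces the construction of the defect measures in \cite{Niu}, their localization, the pseudodifferential estimate of the mixed terms and the recovery of the initial data in negative Sobolev spaces. We work in the energy space throughout, and the control is given by the Fredholm alternative. Microlocal analysis remains only inside the scalar theorem, which we do not reprove. That theorem is the case $n=1$ of the result and says nothing about cancellation between waves. It takes the place of the scalar propagation theorem quoted in \cite{Niu}.

\section{Main results}\label{sec:main}

Let $A(v^0,v^1)=\bigl(v^1,(\Delta_jv_j^0)_j\bigr)$, with domain $(H^2\cap H^1_0)(\Omega)^n\times H^1_0(\Omega)^n$. This operator is skew-adjoint on $\HH$ and has a compact inverse. The unitary group $e^{tA}$ solves \eqref{eq:system} with $f=0$. Set
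\[
E=\operatorname{span}\{(\phi,i\lambda\phi):\ \lambda\in\R,\ \phi\in E_\lambda\}\subset\HH .
\]

\begin{thm}\label{thm:partial}
Let $T>0$ and assume the following:
\begin{enumerate}
\item $(\omega,T,K_j)$ satisfies GCC for $1\leq j\leq n$;
\item $K_j(x)-K_{j+1}(x)$ is positive definite for all $x\in\omega$ and $1\leq j<n$;
\item for each $j$, the bicharacteristics of $\p_t^2-\Delta_j$ have no contact of infinite order with the boundary.
\end{enumerate}
Then $E$ has finite dimension, and \eqref{eq:system} can be steered from $U^0\in\HH$ to $U^1\in\HH$ in time $T$ if and only if $U^1-e^{TA}U^0\in E^\perp$. In particular, \eqref{eq:system} is $\mathbb P$-exactly controllable for the orthogonal projector $\mathbb P$ onto $E^\perp$.
\end{thm}

\begin{thm}\label{thm:exact}
Under assumptions \textup{(1)--(3)}, system \eqref{eq:system} is exactly controllable in time $T$ if and only if unique continuation of eigenfunctions holds.
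\end{thm}

\begin{rem}
These statements contain \cite[Theorems 2.1 and 2.5]{Niu}, where $\omega\subset\Omega$. Our proof lets $\omega$ contain boundary points, provided (2) holds at those points too. This matters in a Euclidean disc, where the ray gliding along the boundary meets no subset of $\Omega$; see \cite[Remark 1.7]{LLTT}.
\end{rem}

\begin{rem}
The formula for $\kappa_j$ serves only to quote Theorem~\ref{thm:BLR} below. That theorem holds for any density which is smooth and positive on $\overline\Omega$ (see \cite[Remark 1.1]{LLTT}), and therefore so do Theorems~\ref{thm:partial} and~\ref{thm:exact}.
\end{rem}

Next let $D=\operatorname{diag}(d_1,\dots,d_n)$ with constants $d_j>0$, not necessarily distinct, and let $B$ be a real $n\times m$ matrix. For $f\in L^2(Q)^m$ consider
\begin{equation}\label{eq:constant}
\p_t^2u-D\Delta u=Bf\mathbf 1_Q\ \text{ in }M,\qquad u=0\ \text{ on }]0,T[\,\times\p\Omega .
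\end{equation}
The same argument recovers \cite[Theorems 2.8 and 2.10]{Niu}.

\begin{thm}\label{thm:kalman}
Assume \textup{(1)} and \textup{(3)} for $K_j=d_j\mathrm{Id}$. Then \eqref{eq:constant} is exactly controllable in $\HH$ in time $T$ if and only if the Kalman matrix $[D|B]=(D^{n-1}B|\cdots|DB|B)$ has rank $n$.
\end{thm}

\section{Geometric Preliminaries}\label{sec:geom}

Generalized bicharacteristics and their order of contact are defined in \cite{MS} and \cite[Section 24.3]{Hormander}. We need two published facts, each about a single metric. The first comes from those references: when there is no contact of infinite order, the rays are the projections of the trajectories of a continuous flow on a compact space, the compressed unit cosphere bundle. The second is the scalar observability inequality.

\begin{thm}[{\cite{BLR}; see \cite[Theorem 1.8]{LLTT}}]\label{thm:BLR}
Fix $j$ and assume \textup{(3)} for this index. Let $I\subset\,]0,\infty[$ be a bounded open interval and $\omega'$ a relatively open subset of $\overline\Omega$. Suppose that each ray of $K_j$ lies in $\omega'$ at some time of $I$. Then there is $C>0$ such that every finite energy solution of $\p_t^2w=\Delta_jw$ with Dirichlet condition satisfies
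\[
\|w(0)\|_{H^1_0}^2+\|\p_tw(0)\|_{L^2}^2\leq C\int_{I\times\omega'}|\p_tw|^2 .
\]
\end{thm}

Space-time integrals are taken with respect to $dt\,dx$. The letter $C$ denotes constants that do not depend on the solutions.

\begin{coro}\label{cor:cutoff}
Assume \textup{(1)} and \textup{(3)}. There is a smooth function $\chi:\R\times\overline\Omega\to[0,1]$ with compact support in $Q$ such that, for every $j$ and every $w$ as above,
\begin{equation}\label{eq:scalar}
\|w(0)\|_{H^1_0}^2+\|\p_tw(0)\|_{L^2}^2\leq C\int_M\chi|\p_tw|^2 .
\end{equation}
\end{coro}

\begin{proof}
Write $Q$ as an increasing union of relatively open cylinders $Q_k=I_k\times\omega_k$ with compact closure in $Q$. For each $j$, the initial conditions of the rays with $(t,x(t))\in Q_k$ for some $t$ form an open set. By GCC these increasing open sets cover the compact space of all initial conditions, so one of them is the whole space. Take $k$ large enough for every $j$, apply Theorem~\ref{thm:BLR} on $Q_k$, and choose $\chi=1$ on $Q_k$.
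\end{proof}

We fix this $\chi$ from now on.

\section{High Frequency Estimates}\label{sec:high}

\subsection{A telescoping identity}

\begin{lem}\label{lem:identity}
Let $X_1,\dots,X_n$ be bounded vector fields on $\Omega$. Let $z_1,\dots,z_n\in H^1(M)$ vanish on $]0,T[\,\times\p\Omega$ and satisfy
\begin{equation}\label{eq:z}
\p_t^2z_j=\dv(K_j\nabla z_j-z_jX_j)\quad\text{in }M .
\end{equation}
Put $s_j=z_1+\dots+z_j$, $K_{n+1}=0$ and $\rho(z)=\|z\|_{H^1(M)}\|z\|_{L^2(M)}$. Then
\begin{equation}\label{eq:identity}
\sum_{j=1}^n\int_M\chi\,(K_j-K_{j+1})[\nabla s_j]=\int_M\chi|\p_ts_n|^2+R,\qquad |R|\leq C\rho(z).
\end{equation}
\end{lem}

\begin{proof}
Let $s_0=0$ and $y_j=s_j+s_{j-1}$. The function $\chi\bar y_j$ belongs to $H^1_0(M)$, so we may test \eqref{eq:z} against it:
\begin{multline*}
\int_M\chi\bigl(K_j\nabla z_j\cdot\nabla\bar y_j-\p_tz_j\,\p_t\bar y_j\bigr)\\
=\int_M\bigl(\p_t\chi\,\p_tz_j-K_j\nabla z_j\cdot\nabla\chi\bigr)\bar y_j+\int_Mz_jX_j\cdot\nabla(\chi\bar y_j).
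\end{multline*}
In each term on the right, at most one of $z_j$ and $y_j$ is differentiated. The right side is therefore bounded in modulus by $C\rho(z)$. Since $z_j=s_j-s_{j-1}$ and $K_j$ is real and symmetric, the real part of the left side equals
\[
\int_M\chi\bigl(K_j[\nabla s_j]-K_j[\nabla s_{j-1}]\bigr)-\int_M\chi\bigl(|\p_ts_j|^2-|\p_ts_{j-1}|^2\bigr).
\]
Summing over $j$ gives \eqref{eq:identity}.
\end{proof}

\begin{coro}\label{cor:separation}
If moreover assumption \textup{(2)} holds, then
\begin{equation}\label{eq:separation}
\sum_{j=1}^n\int_M\chi|\p_tz_j|^2\leq C\int_M\chi|\p_t(z_1+\dots+z_n)|^2+C\rho(z).
\end{equation}
\end{coro}

\begin{proof}
The matrices $K_j-K_{j+1}$, $1\leq j\leq n$, are uniformly positive definite on the compact support of $\chi$. By \eqref{eq:identity}, each $\int_M\chi|\nabla s_j|^2$ is thus bounded by the right side of \eqref{eq:separation}. So is each $\int_M\chi K_j[\nabla z_j]$, because $z_j=s_j-s_{j-1}$. Finally, the lemma applied to the single function $z_j$ shows that this last integral differs from $\int_M\chi|\p_tz_j|^2$ by at most $C\rho(z)$.
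\end{proof}

\subsection{Proof of Theorem~\ref{thm:partial}}\label{sec:proof}
For $V\in\HH$ write $(v(t),\p_tv(t))=e^{tA}V$. Define a bounded operator $\OO:\HH\to L^2(Q)$ by
\[
\OO V=\sum_{j=1}^nb_j\kappa_j\,\p_tv_j\big|_Q .
\]

\subsubsection*{Step 1: Observability with a compact remainder}
The functions $z_j=b_j\kappa_jv_j$ satisfy $\p_t^2z_j=\dv(b_j\kappa_jK_j\nabla v_j)$, which is \eqref{eq:z} with $X_j=\kappa_j^{-1}K_j\nabla\kappa_j$. Conservation of energy gives $\|z\|_{H^1(M)}\leq C\|V\|$. It also gives $\|z\|_{L^2(M)}\leq C\|A^{-1}V\|$, because $v(t)$ is the second component of $e^{tA}A^{-1}V$. As $|b_j|\kappa_j$ has a positive lower bound, \eqref{eq:scalar} and \eqref{eq:separation} yield
\[
\|V\|^2\leq C\sum_{j=1}^n\int_M\chi|\p_tz_j|^2\leq C\int_Q\chi|\OO V|^2+C\|V\|\,\|A^{-1}V\| .
\]
By Young's inequality,
\begin{equation}\label{eq:weak}
\|V\|^2\leq C\Bigl(\int_Q\chi|\OO V|^2+\|A^{-1}V\|^2\Bigr),\qquad V\in\HH .
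\end{equation}

\subsubsection*{Step 2: The invisible states}
Let $N=\ker\OO=\ker\OO^*\OO$. By \eqref{eq:weak}, the operator $\OO^*\OO+(A^{-1})^*A^{-1}$ is coercive, hence invertible. Thus the self-adjoint operator $\OO^*\OO$ is a compact perturbation of an invertible one. By the Fredholm alternative, $N$ has finite dimension and $\Ran\OO^*\OO=N^\perp$. Since $\Ran\OO^*\subset N^\perp$, we get
\begin{equation}\label{eq:range}
\Ran\OO^*=N^\perp .
\end{equation}

We now show that $N=E$. Choose $\delta>0$ such that $\chi=0$ for $t\geq T-\delta$. For $V\in N$ and $0<h<\delta$ put $V_h=h^{-1}(e^{hA}V-V)$. Then $\OO V_h$ vanishes for $t<T-h$, so \eqref{eq:weak} gives
\[
\|V_h-V_{h'}\|\leq C\|A^{-1}V_h-A^{-1}V_{h'}\|,\qquad 0<h,h'<\delta .
\]
As $h\to0$ we have $A^{-1}V_h=h^{-1}\int_0^he^{tA}V\,dt\to V$. Hence $V_h$ converges in $\HH$. This means that $V$ is in the domain of $A$ and $V_h\to AV$. Passing to the limit in $\OO V_h$ gives $AV\in N$.

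So $A$ restricts to a skew-adjoint operator on the finite dimensional space $N$, and $N$ is spanned by eigenvectors of $A$. The eigenvectors of $A$ are the nonzero pairs $(\phi,i\lambda\phi)$ with $\lambda\in\R\setminus\{0\}$ and $-\Delta_j\phi_j=\lambda^2\phi_j$ for all $j$. For such a pair,
\[
\OO(\phi,i\lambda\phi)=i\lambda e^{i\lambda t}\sum_{j=1}^nb_j\kappa_j\phi_j\big|_\omega ,
\]
which vanishes exactly when $\phi\in E_\lambda$. Therefore $N=E$. In particular $E$ has finite dimension and $e^{TA}E=E$.

\subsubsection*{Step 3: The reachable states}
This is the usual duality of the Hilbert uniqueness method \cite{Lions}. With $b=(b_1,\dots,b_n)$, Duhamel's formula reads
\[
U(T)=e^{TA}(U^0+W),\qquad W=\int_0^Te^{-tA}\bigl(0,bf(t)\mathbf 1_\omega\bigr)\,dt .
\]
For every $V\in\HH$,
\[
\langle W,V\rangle=\int_0^T\bigl\langle(0,bf(t)\mathbf 1_\omega),e^{tA}V\bigr\rangle\,dt=\int_Qf\,\overline{\OO V},
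\]
so $W=\OO^*f$. By \eqref{eq:range}, as $f$ runs through $L^2(Q)$, the difference $U(T)-e^{TA}U^0$ runs through $e^{TA}E^\perp=E^\perp$. This is the stated criterion. Choosing the difference equal to $\mathbb P(U^1-e^{TA}U^0)$ gives $\mathbb PU(T)=\mathbb PU^1$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}
By Theorem~\ref{thm:partial}, exact controllability is equivalent to $E=\{0\}$, that is, to $E_\lambda=\{0\}$ for all $\lambda$.\qed

\section{Constant Coefficients and Multiple Control Functions}\label{sec:constant}

We work under the assumptions of Theorem~\ref{thm:kalman}. Constant densities do not affect the operators, so we take $\kappa_j=1$ in the norm of $\HH$. Let $c_1>\dots>c_r$ be the distinct values among the $d_j$. Group the coordinates of $y\in\CC^n$ accordingly into blocks $y_1,\dots,y_r$, and the rows of $B$ into blocks $B_1,\dots,B_r$.

The equation $[D|B]^*y=0$ says that $\sum_lc_l^kB_l^*y_l=0$ for $0\leq k<n$. By the Vandermonde determinant, this is equivalent to $B_l^*y_l=0$ for all $l$. We obtain the criterion of \cite[Proposition 6.1]{Niu}:
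\begin{equation}\label{eq:blocks}
\operatorname{rank}[D|B]=n\iff\text{every }B_l^*\text{ is injective}.
\end{equation}

\subsection{Unique continuation of eigenfunctions}

\begin{lem}\label{lem:uc}
Suppose that every $B_l^*$ is injective. Let $\lambda\in\R\setminus\{0\}$ and $\phi\in H^1_0(\Omega)^n$ satisfy $-D\Delta\phi=\lambda^2\phi$ in $\Omega$ and $B^*\phi=0$ in $\omega$. Then $\phi=0$.
\end{lem}

\begin{proof}
Applying $(-\lambda^{-2}\Delta)^k$ to $B^*\phi=0$ gives $\sum_lc_l^{-k}B_l^*\phi_l=0$ in $\omega\cap\Omega$ for all $k\geq0$. By the Vandermonde determinant, every $B_l^*\phi_l$ vanishes there, and hence so does $\phi$. Now apply \eqref{eq:scalar} to each coordinate of $e^{i\lambda t}\phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kalman}}
If the rank is less than $n$, then by \eqref{eq:blocks} there are $l$ and a real vector $\eta\neq0$ with $B_l^*\eta=0$. The function $\eta\cdot u_l$ solves a free wave equation whatever the control, so the system is not exactly controllable.

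If the rank is $n$, we follow Section~\ref{sec:proof} with
\[
\OO V=B^*\p_tv\big|_Q\in L^2(Q)^m,\qquad z_l=B_l^*v_l\quad(1\leq l\leq r).
\]
Here $\p_t^2z_l=c_l\Delta z_l$ and $\OO V=\p_t(z_1+\dots+z_r)|_Q$. By \eqref{eq:blocks}, $|\p_tv_l|\leq C|\p_tz_l|$. Apply Corollary~\ref{cor:separation}, with the $r$ matrices $c_l\mathrm{Id}$, to each of the $m$ coordinates of $(z_1,\dots,z_r)$, and add the results. Together with \eqref{eq:scalar}, this gives \eqref{eq:weak} as in Step 1. By Step 2, $\ker\OO$ is spanned by eigenvectors $(\phi,i\lambda\phi)$ with $B^*\phi=0$ in $\omega$. It is therefore trivial by Lemma~\ref{lem:uc}, and $\OO^*$ is onto. Step 3, with $Bf$ in place of $bf$, gives exact controllability.\qed

\end{document}
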